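# Turning postselection-free certificates into linear estimators and simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Properties of post-measurement states can be bounded without postselection by correlating experimental data with a simulation. We ask whether adaptive, collective or data-driven protocols can do better, if they too must be valid without assumptions on the conditional states. We treat averages of convex functions, and averages of any continuous function when measurement records are unlikely to repeat. First, at any system size, a bound certified from $M$ runs can be certified, up to a small loss, by averaging one observable over $O(M)$ runs. The computational overhead is polynomial given nonuniform advice, which in general is quantum. Second, a protocol that certifies purity in time $T$ using $q$ qubits, including those holding the conditional state, yields a classical simulation of the conditional states. The simulation is trained on runs of the device and takes time polynomial in $T$, $2^q$ and $1/\delta$. Its mean squared error exceeds the slack in the certificate by at most $4\delta$. Third, consider any constant-depth circuit. Certifying the purity of the projected ensemble on every light cone, to sufficiently small inverse-polynomial error, in polynomial time and with logarithmically many qubits, yields a polynomial-size classical circuit that approximately samples its output. Finally, an example shows that feed-forward can save exponentially many runs.

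## I. Introduction

An experiment involving many measurements rarely produces the same record twice. Each conditional state is then available only once, and nonlinear quantities such as the mean purity or entanglement entropy cannot be estimated directly.

McGinley [1] and Garratt and Altman [2] showed how to bound such quantities. One simulates the dynamics for the observed record, uses the result to choose an observable, and measures that observable on the device. The bounds remain valid if the simulation is wrong, but are useful only if it is reasonably accurate.

Could a different kind of protocol do better? It might measure several runs jointly, choose measurements adaptively, or pass the whole data set to a learning algorithm. The bounds of Ref. [1] are optimal once the observables have been fixed, which does not address these alternatives. The no-go theorem there covers strategies that are invariant under all permutations of the records. An algorithm that reads the bits of a record need not have this symmetry, whether or not it resembles a simulation.

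Du *et al.* [3] have since proved an exponential sample lower bound that allows access to copies of the pre-measurement state. They also prove worst-case computational hardness for known circuits, assuming the hardness of learning with errors. These results exhibit hard instances. They leave open what a successful protocol implies about the particular device on which it succeeds.

Here we give reductions that apply to each device separately and need no complexity assumptions. A protocol that certifies an ensemble average can be replaced by the average of a single observable. If it uses few qubits, it can also be turned into a classical simulation. We then show that, for shallow circuits, accurate simulations of all the local conditional states suffice to sample the full output distribution.

Several of our tools come from other subjects. Minimax and boosting arguments connect computational entropy to prediction in Refs. [4–6]. The classical equivalences of Vadhan and Zheng [5] and Hu and Vadhan [6], and the quantum leakage simulation lemma of Chen *et al.* [7], are the closest precedents for Theorem 2. That theorem extracts a *classical* simulation from a protocol with quantum memory, and also covers nonconvex properties. The statistical part of Theorem 1 is in the tradition of testing between convex sets [8], and Ref. [9] studies computational sample complexity for pairs of classical distributions. Our reduction preserves the number of runs up to a constant and the circuit size up to a polynomial, for collective measurements in any dimension. Theorem 3 adapts the Markov chain argument of Bravyi, Carleo, Gosset and Liu [10] to predictions that are accurate only on average. Khurana and Tomer [11] use a related passage from conditional distributions to output probabilities.

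## II. Summary of main results

### A. Setup

Each run of the device independently returns a label $z$, with probability $p_z$, and a state $\rho^Q_z$ of $w$ qubits. We write $d=2^w$ and $\kappa=\sum_zp_z^2$. As in Ref. [1], the $p_z$ are fixed, so an ensemble is a family of density matrices $\boldsymbol\sigma=(\sigma_z)$. The true ensemble is $\boldsymbol\rho=(\rho^Q_z)$.

Let $G$ be a continuous function of a density matrix, scaled to take values in $[0,1]$. We consider lower bounds on
$$\bar G(\boldsymbol\sigma)=\mathbb E_z\,G(\sigma_z).$$
Upper bounds follow by replacing $G$ with $1-G$. An *estimable property* [1] is a linear average $\langle A\rangle_{\boldsymbol\sigma}=\mathbb E_z\operatorname{Tr}[A_z\sigma_z]$.

A *protocol* consumes $M$ runs and then accepts or rejects. It consists of a randomized classical computer that controls a register of $q\ge w$ qubits through gates, measurements and resets. Each conditional state is loaded into this register when its run is requested. We write $T$ for the total number of steps, including reading the input, and $f(\boldsymbol\sigma)$ for the acceptance probability. Taking $q$ large allows arbitrary collective measurements. Any knowledge of the intended circuit may be built into the protocol.

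**Definition.** A protocol *certifies* $\bar G\ge g$ if $f(\boldsymbol\rho)\ge4/5$, and $f(\boldsymbol\sigma)\le1/5$ for every ensemble with $\bar G(\boldsymbol\sigma)<g$.

The second requirement expresses the standard of Ref. [1] that conclusions must not rely on a model of the conditional states. Our results do not constrain inference that trusts such a model.

We fix a tolerance $0<\delta<1$. Where stated, we assume that
$$G\text{ is convex},\qquad\text{or}\qquad(M^2+\delta^{-2})\,\kappa\le\tfrac1{10}.\tag{1}$$
The second alternative is the regime in which labels are unlikely to repeat.

### B. Results and structure of paper

Section III shows that, under (1), one estimable property and $O(M)$ runs reproduce any certificate to within $\delta$ (Theorem 1). Section IV turns a protocol into a simulation, at a cost exponential in the number of qubits it uses (Theorem 2). For few-qubit states, this equates the slack in the best efficient purity certificate with the error of the best efficient simulation.

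Section V derives two limitations. For shallow circuits, accurate purity certificates on all light cones imply algorithms for sampling and for output probabilities (Theorem 3). For highly mixed states, measuring before the label is read can be exponentially costly (Theorem 4). Proofs are in the appendices.

## III. One estimable property is enough

### A. The convex envelope

Define
$$\check G(\sigma)=\min\Big\{\sum_i\mu_iG(\tau_i):\ \sum_i\mu_i\tau_i=\sigma\Big\},$$
where the minimum is over convex decompositions into density matrices. This is the largest convex function below $G$. If $G$ is the entropy of a subsystem, then $\check G$ is the entanglement of formation.

**Lemma.** *Suppose that a protocol certifies $\bar G\ge g$ and that (1) holds. Then $f\le1/4$ on the compact convex set*
$$\mathcal R=\{\boldsymbol\sigma:\ \mathbb E_z\check G(\sigma_z)\le g-\delta\}.$$

The proof, in Appendix A, extends the observation of Ref. [1] that a mixed state can be imitated by pure states that vary with the label. Since $\boldsymbol\rho$ is accepted, it lies outside $\mathcal R$. In particular, under (1) the certified mean entanglement entropy cannot exceed the mean entanglement of formation by more than the tolerance.

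### B. Linearizing a protocol

**Theorem 1.** *Suppose that a protocol certifies $\bar G\ge g$ using $M$ runs and $T$ steps, and that (1) holds. Then there are observables $A_z$ with the following properties.*

*(a) Every ensemble with $\langle A\rangle_{\boldsymbol\sigma}=\langle A\rangle_{\boldsymbol\rho}$ satisfies $\bar G(\boldsymbol\sigma)\ge g-\delta$.*

*(b) Measuring $A_z$ separately on $O(M)$ runs, and comparing the mean with a threshold, certifies $\bar G\ge g-\delta$. The implied constant is universal.*

*(c) This test can be implemented with $\operatorname{poly}(T)$ gates, given $\operatorname{poly}(M)$ copies of a fixed advice state.*

*(d) If the protocol applies a fixed, possibly label-dependent, POVM to each run and processes the outcomes classically, the new test can use that same POVM. It then averages a function computed by a classical circuit of size $\operatorname{poly}(T)$, and needs no quantum advice.*

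Part (a) says that the optimization of Ref. [1], solved exactly with one well-chosen constraint, matches any protocol. Part (b) says that adaptivity and joint measurements save at most a constant factor in the number of runs. Neither depends on $d$.

The observable and the advice depend on the protocol and on the ensemble to be accepted. We do not bound the cost of finding or preparing the advice, and its copies are not counted as runs. Theorem 2 avoids advice when $d$ is small.

To see why $O(M)$ runs suffice, average the protocol over all runs but one. The resulting observable separates two ensembles by only about $1/M$, which suggests a cost of $M^2$ runs. However, its variance is also of order $1/M$, because the $M$ runs share the bounded variance of one output bit. Appendix B combines these facts in a single minimax argument.

## IV. From certificates to simulations

### A. Extracting the simulation

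A *simulation* is a possibly randomized algorithm that takes $z$ and outputs the entries of a density matrix $\rho^C_z$. To obtain a bound from it we use a *tangent rule*. This is a map $\sigma\mapsto C(\sigma)$ to Hermitian operators, with $\|C(\sigma)\|_\infty\le L$, such that for all density matrices $\sigma,\tau$,
$$\operatorname{Tr}[C(\sigma)\tau]\le G(\tau),\qquad\operatorname{Tr}[C(\sigma)\sigma]\ge\check G(\sigma)-\delta.\tag{2}$$
The quantum-classical correlator $\mathbb E\operatorname{Tr}[C(\rho^C_z)\rho^Q_z]$ is then an estimable lower bound on $\bar G$. Bounds of this form underlie the dual certificates of Ref. [1] and the entanglement estimates of Ref. [12]. A tangent rule exists for every $G$ and $\delta$ (Appendix A). We write $T_C$ for the time needed to evaluate it.

**Theorem 2.** *Suppose that a protocol certifies $\bar G\ge g$ in $T$ steps with $q$ qubits, that (1) holds, and that $C$ is a tangent rule. From the protocol and runs of the device, one can train a classical simulation such that*
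$$\mathbb E\operatorname{Tr}[C(\rho^C_z)\rho^Q_z]\ge g-4\delta.\tag{3}$$
*The expectation is over training, a fresh label, and the randomness of the simulation. Training and evaluation take time $\operatorname{poly}(T,2^q,L,T_C,1/\delta)$, and evaluation does not use the device.*

*For any $q$, the same guarantee holds for a quantum algorithm with running time $\operatorname{poly}(T,d,L,T_C,1/\delta)$. Its evaluation uses further runs of the device, without postselection.*

The construction in Appendix C inserts the label $z$ and a random trial state into one run of the protocol. It then moves its current guess for $\rho^Q_z$ in the direction that favours acceptance. The protocol need never have represented a conditional state itself.

### B. Purity, entropy and designs

For the purity, take $C(\sigma)=2\sigma-\operatorname{Tr}[\sigma^2]I$. Then
$$\operatorname{Tr}[C(\sigma)\tau]=\operatorname{Tr}[\tau^2]-\|\tau-\sigma\|_2^2,$$
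so (2) holds with $L=2$. Substituting into (3) gives the following.

**Corollary.** *Let $P=\mathbb E_z\operatorname{Tr}[(\rho^Q_z)^2]$. If a protocol certifies purity at least $g$, then the simulations of Theorem 2 satisfy*
$$\mathbb E\,\|\rho^Q_z-\rho^C_z\|_2^2\le P-g+4\delta.\tag{4}$$

Conversely, a simulation with mean squared error $e$ has correlator $P-e$. Estimating this correlator with Pauli shadows [1, 13] certifies purity $P-e-\delta$ from $\operatorname{poly}(d,1/\delta)$ runs.

Thus, when $2^q$ is polynomially bounded, the slack in an efficient purity certificate and the error of an efficient trained classical simulation have the same optimum, up to the tolerance. This holds at every level of accuracy, and for mixed as well as pure ensembles.

For the entropy in bits, take $G=1-S/w$ and
$$C(\sigma)=I+w^{-1}\log_2\sigma',\qquad\sigma'=(1-\delta/2)\sigma+\delta I/(2d).$$
Then $\operatorname{Tr}[C(\sigma)\tau]=G(\tau)-D(\tau\|\sigma')/w$, where $D$ is the relative entropy. Also $D(\sigma\|\sigma')\le-\log_2(1-\delta/2)\le\delta$, so (2) holds. A certificate that the mean entropy is at most $s$ therefore gives
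$$\mathbb E\,D\big(\rho^Q_z\,\|\,(\rho^C_z)'\big)\le s-\mathbb E_zS(\rho^Q_z)+4w\delta.$$
In this sense the quantum-classical entropy of Ref. [2] is optimal.

Finally, the purity is the expectation of the swap operator in the second moment of the ensemble. Certifying that this moment is within $\varepsilon$ of its Haar value in trace norm therefore certifies purity $1-\varepsilon$. By (4), verifying an emergent 2-design yields a simulation with mean squared error at most $\varepsilon+4\delta$.

## V. Fundamental limitations

### A. Shallow circuits

Ref. [1] asks whether conditional states can be easy to compute when sampling the outcomes is hard. It also asks whether a second quantum device could supply the simulation. We address both questions for shallow circuits, when high accuracy is required on every local region.

Let $|\psi\rangle=U|0^n\rangle$ and $\pi(x)=|\langle x|\psi\rangle|^2$. Suppose that each operator $U|1\rangle\langle1|_jU^\dagger$ is supported in a set $B_j$ of $w$ qubits. At constant depth, these light cones have constant size. The *projected ensemble on $B_j$* is obtained by measuring all other qubits in the computational basis. Define
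$$\ell(x)=\ln\pi(x)-\mathbb E_{y\sim\pi}\ln\pi(y).$$

**Theorem 3.** *Let $0<\varepsilon<1$. Suppose that, for every $j$, a protocol with $T$ steps and $q$ qubits certifies purity at least $1-\varepsilon$ for the projected ensemble on $B_j$. After training on copies of $|\psi\rangle$, classical algorithms can*

*(a) sample from a distribution within total variation distance $20n^2d^{3/2}\sqrt\varepsilon+2^{-n/2}$ of $\pi$;*

*(b) given $x\sim\pi$, estimate $\ell(x)$ with mean absolute error $O(n^3d^{3/2}\sqrt\varepsilon)+2^{-\Omega(n)}$.*

*Errors are averaged over training. Training and evaluation take expected time $\operatorname{poly}(n,T,2^q,1/\varepsilon)$. For any $q$, a quantum algorithm with copies of $|\psi\rangle$ achieves (b) in expected time $\operatorname{poly}(n,T,d,1/\varepsilon)$.*

The proof is in Appendix D. For any family of constant-depth circuits, fixing the training data and the constant in $\ell$ gives two conditional lower bounds.

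1. Suppose polynomial-size classical circuits cannot sample $\pi$ with vanishing error. Then no polynomial-time observer with $O(\log n)$ qubits can certify purity $1-n^{-5}$ on every light cone.
2. Suppose polynomial-size quantum circuits cannot estimate $\ln\pi(x)$, for $x\sim\pi$, with vanishing mean error. Then no polynomial-time quantum observer can certify purity $1-n^{-7}$ on every light cone.

These hypotheses are unproved. They are nonuniform assumptions of the kind motivated by proposals for constant-depth quantum advantage [14], which conjecture that typical output probabilities are #P-hard to approximate. The conclusions apply even though the observer knows the circuit and the conditional states have only $O(1)$ qubits.

A version of (a) holds at any depth if intermediate states can also be certified. For a circuit of $N$ two-qubit gates, suppose that purity $1-\varepsilon$ is certified after each gate, for the projected ensemble on that gate's qubits. The gate-by-gate algorithm of Ref. [15] then samples with error at most $N\sqrt{8\varepsilon}$.

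### B. Can feed-forward be avoided?

In general, Theorem 1 uses the label to choose the measurement. Classical shadows remove this requirement when the observables have small shadow norm [1]. For highly mixed states, every way of removing it can be expensive.

Let $z$ specify a uniformly random Clifford unitary $V_z$. For an integer $0\le s\le w-3$, set
$$\rho^Q_z=V_z\big(|0\rangle\langle0|^{\otimes(w-s)}\otimes I/2^s\big)V_z^\dagger.$$
Such states result from measuring $w-s$ independent commuting Pauli operators on a maximally mixed state.

**Theorem 4.** *For this ensemble, $2w$ runs with feed-forward certify that the mean entropy is at most $s+2$. Any protocol that finishes measuring before it reads the labels needs at least $2^{s-1}$ runs, even with collective measurements.*

Appendix E proves this by a second-moment argument, in the spirit of the lower bounds for classical shadows [13].

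## VI. Conclusion and outlook

Under condition (1), and for a given device, no protocol improves on a suitably chosen estimable property by more than the tolerance in the bound or a constant factor in the number of runs. For observers with few qubits, a good purity or entropy certificate also contains a good classical simulation. A learning algorithm may find a better simulation than was previously known, but it cannot succeed where none exists.

Two questions remain. We do not know whether the quantum advice in Theorem 1 can be removed for extensive conditional states. We also do not know whether Theorem 3 has an analogue at constant accuracy, which would be more relevant to noisy experiments.

## Appendix A: The convex envelope and proof of the Lemma

By Carathéodory's theorem and compactness, the minimum defining $\check G$ is attained with at most $d^2+1$ terms.

The envelope is continuous, by the purification argument of Ref. [16]. Nearby states $\sigma,\sigma'$ have nearby purifications. A measurement of the purifying system that produces an optimal decomposition of $\sigma$ also produces a decomposition of $\sigma'$, with nearby unnormalized terms. The function $X\mapsto\operatorname{Tr}[X]\,G(X/\operatorname{Tr}X)$ is uniformly continuous on subnormalized states. Hence $\check G(\sigma')\le\check G(\sigma)+o(1)$ uniformly, and the roles of $\sigma,\sigma'$ can be exchanged.

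It follows that $\mathcal R$ is compact and convex. Moreover, at each state some affine minorant of $\check G$ is within $\delta/2$ of $\check G$, and so is within $\delta$ on a neighbourhood. Finitely many such neighbourhoods cover the state space, which gives a tangent rule.

For convex $G$ we have $\check G=G$, and the Lemma follows from the definition of certification. Otherwise, fix $\boldsymbol\sigma\in\mathcal R$. Independently for each $z$, draw $\tau_z$ from an optimal decomposition of $\sigma_z$. The random variable $\bar G(\boldsymbol\tau)$ has mean at most $g-\delta$ and variance at most $\kappa/4$. By Chebyshev's inequality,
$$\mathbb E f(\boldsymbol\tau)\le\tfrac15+\kappa/(4\delta^2).$$

For distinct labels $z_1,\dots,z_M$, the average of $\bigotimes_i\tau_{z_i}$ is $\bigotimes_i\sigma_{z_i}$. A label repeats with probability at most $M^2\kappa/2$. Therefore
$$f(\boldsymbol\sigma)\le\tfrac15+\frac{\kappa}{4\delta^2}+\frac{M^2\kappa}2\le\tfrac14.\qquad\square$$

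## Appendix B: Proof of Theorem 1

If $\mathcal R$ is empty, every ensemble satisfies the bound and there is nothing to prove. Identify an ensemble $\boldsymbol\omega$ with the state $\omega=\sum_zp_z|z\rangle\langle z|\otimes\omega_z$. Then
$$f(\omega)=\operatorname{Tr}[E\,\omega^{\otimes M}]$$
for an operator $0\le E\le I$ that is diagonal in the labels. Randomly permuting the runs leaves $f$ unchanged, so we take $E$ to be permutation invariant.

*Variance of one run.* Define
$$B(\omega)=\operatorname{Tr}_{2,\dots,M}\big[E\,(I\otimes\omega^{\otimes(M-1)})\big]-f(\omega)I,$$
and let $v=\operatorname{Tr}[\omega B(\omega)^2]$. Write $B_i$ for $B(\omega)$ acting on run $i$, and use the positive semidefinite form $(X,Y)=\operatorname{Tr}[\omega^{\otimes M}X^\dagger Y]$. Since $\operatorname{Tr}[\omega B(\omega)]=0$,
$$(B_i,B_j)=v\,\delta_{ij},\qquad(B_i,E-f)=v,\qquad(E-f,E-f)\le f-f^2\le\tfrac14.$$
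Cauchy–Schwarz for $\sum_iB_i$ and $E-f$ gives $(Mv)^2\le Mv/4$. Thus
$$\operatorname{Tr}[\omega B(\omega)^2]\le\frac1{4M}.\tag{B1}$$
This is an operator form of Hoeffding's projection bound [17].

*One alternative ensemble.* For $\sigma\in\mathcal R$, set
$$\omega_t=t\rho+(1-t)\sigma,\qquad B_\sigma=\int_0^1B(\omega_t)\,dt.$$
We have $\frac{d}{dt}f(\omega_t)=M\operatorname{Tr}[B(\omega_t)(\rho-\sigma)]$. By the Lemma,
$$\operatorname{Tr}[B_\sigma(\rho-\sigma)]=\frac{f(\rho)-f(\sigma)}M\ge\frac1{2M}.$$
Since $\omega_t\ge t\rho$, Eq. (B1) and the triangle inequality give
$$\big(\operatorname{Tr}[\rho B_\sigma^2]\big)^{1/2}\le\int_0^1\frac{dt}{2\sqrt{Mt}}=\frac1{\sqrt M}.$$
The same bound holds with $\sigma$ in place of $\rho$. Hence the function
$$\Phi(B,\sigma)=\operatorname{Tr}[B(\rho-\sigma)]-\tfrac18\operatorname{Tr}[B^2(\rho+\sigma)]$$
satisfies $\Phi(B_\sigma,\sigma)\ge1/(4M)$.

*All alternatives at once.* Let $\mathcal B$ be the convex hull of the operators $B(\omega)$ over all ensembles $\omega$. It is compact and contains every $B_\sigma$. The function $\Phi$ is continuous, concave in $B$, and affine in $\sigma$. The minimax theorem therefore gives one $B\in\mathcal B$ with $\Phi(B,\sigma)\ge1/(4M)$ for all $\sigma\in\mathcal R$.

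Up to a multiple of the identity, $B$ equals
$$A=\operatorname{Tr}_{2,\dots,M}[E(I\otimes\Xi)],$$
where $\Xi$ is a mixture of states $\omega^{\otimes(M-1)}$. Let $A_z$ be the blocks of $A$. The variance of $A$ is at most the second moment of $B$, so for every $\sigma\in\mathcal R$,
$$\Delta(\sigma):=\langle A\rangle_\rho-\langle A\rangle_\sigma\ge\frac1{4M}+\frac{\operatorname{Var}_\rho A+\operatorname{Var}_\sigma A}8.\tag{B2}$$
Every ensemble with $\bar G<g-\delta$ lies in $\mathcal R$, which proves (a).

*The test.* Let $\Delta_0=\min_{\mathcal R}\Delta$. Measure $A$ on $M'$ runs, and accept if the mean is at least $\langle A\rangle_\rho-\Delta_0/2$. Allow each eigenvalue to be read with an error of up to $1/(16M)\le\Delta_0/4$.

A wrong decision on $\rho$ requires the exact sample mean to deviate from its expectation by at least $\Delta_0/4$. On $\sigma\in\mathcal R$, it requires a deviation of at least $\Delta(\sigma)/4$. By (B2), the respective variances are at most $8\Delta_0$ and $8\Delta(\sigma)$. Chebyshev's inequality bounds either error probability by
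$$\frac{128}{M'\Delta_0}\le\frac{512M}{M'}.$$
This is $1/10$ for $M'=5120M$, which proves (b).

*Implementation.* Write the protocol as a unitary circuit of size $\operatorname{poly}(T)$, and include its ancillas in $\Xi$. Let $\Pi$ be its acceptance projector, pulled back to the input. A controlled $e^{-i\theta\Pi}$ costs two uses of the circuit and a controlled phase.

Apply this gate to one run and a fresh copy of $\Xi$, then discard that copy. Expanding in $\theta$ shows that the resulting channel is controlled $e^{-i\theta A}$, up to diamond-norm error $O(\theta^2)$, as in density matrix exponentiation [18]. Thus $k$ steps implement controlled $e^{-isA}$ with error $O(s^2/k)$.

Phase estimation to precision $1/(16M)$, with failure probability $1/(20M')$, needs total evolution time $\operatorname{poly}(M)$. Taking $k=\operatorname{poly}(M)$ makes the channel error at most $1/(20M')$ as well. Over all $M'$ runs, this adds at most $1/10$ to the error probability, proving (c).

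For (d), repeat the argument with each ensemble replaced by the distribution of $X=(z,x)$, where $x$ is the POVM outcome. The image of $\mathcal R$ is still compact and convex. Now $A(X)$ is the probability that the protocol accepts $X$ together with $M-1$ records drawn from a fixed joint distribution.

If $X$ has $b\le T$ bits, draw $O(M^2b)$ such lists of records, together with the protocol's random bits. By Hoeffding's inequality and a union bound, some choice gives an empirical acceptance frequency within $1/(16M)$ of $A(X)$ for all $2^b$ inputs. Build this choice into the circuit. The test already tolerates this error, and the separation in (B2) remains positive. $\square$

## Appendix C: Proof of Theorem 2

We omit rounding errors, which can be made exponentially small at polynomial cost.

*Amplification.* Repeat the protocol $O(\log(2/\delta))$ times in sequence and take a majority vote. The result uses $m=O(M\log(2/\delta))$ runs and $q$ qubits. By the Lemma, its acceptance probability $F$ satisfies $F(\boldsymbol\rho)\ge1-\delta$, and $F\le\delta$ on $\mathcal R$. Consequently, for every ensemble,
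$$F(\boldsymbol\rho)-F(\boldsymbol\sigma)\ge g-\mathbb E_z\check G(\sigma_z)-2\delta.\tag{C1}$$
On $\mathcal R$ this holds because the left side is at least $1-2\delta$, while $g\le1$ and $\check G\ge0$. Outside $\mathcal R$, the left side is at least $-\delta$ and the right side is less than $-\delta$.

*Two unbiased estimators.* Let $\phi=\bigotimes_{i=1}^w\phi_i$ be a product of uniformly random Pauli eigenstates, and put $\tilde\phi=d\bigotimes_i(3\phi_i-I)$. A one-qubit calculation, followed by taking tensor products, gives
$$\mathbb E\big[\operatorname{Tr}[X\phi]\,\tilde\phi\big]=X,\qquad\|\tilde\phi\|_2=d\,5^{w/2}\le d^{5/2}.\tag{C2}$$

Next, measure a $q$-qubit state $\xi$ in random Pauli bases, with outcomes $\chi_i$. The snapshot $\bigotimes_i(2\chi_i-\chi_i^\perp)$ has mean $\xi$ [13]. For each qubit, keep $\chi_i$ with probability $2/3$. Otherwise replace it by $\chi_i^\perp$ and record a minus sign. This gives a classically described product state $\chi$ and a weight $W=\pm3^q$ with
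$$\mathbb E[W\chi]=\xi.\tag{C3}$$

*Construction.* Set
$$\Lambda=3^qmd^{5/2}+L\sqrt d,\qquad\gamma=\delta/\Lambda^2,\qquad N=\lceil\Lambda^2/\delta^2\rceil.$$
We build simulations $S_1,\dots,S_{N+1}$, starting from $S_1(z)=I/d$. In round $t$, store the following *context*, using fresh runs and fresh randomness.

1. Choose $j$ uniformly from $\{1,\dots,m\}$.
2. Run the amplified protocol on the device until it requests run $j$. Store its classical memory, and replace its quantum register by a pair $(\chi,W)$ as in (C3).
3. Obtain labels $z_{j+1},\dots,z_m$ from the device. Store them together with the matrices $S_t(z_i)$.

To evaluate $S_{t+1}(z)$, first compute $\sigma_t=S_t(z)$. Resume the protocol from the stored memory and the state $\chi$. Supply $(z,\phi)$ as run $j$, with a fresh $\phi$, and supply the stored labels and matrices as the later runs. All of this can be simulated classically in time $\operatorname{poly}(T,2^q,1/\delta)$.

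Let $b\in\{0,1\}$ indicate acceptance. Output
$$\sigma_{t+1}=\operatorname{Proj}(\sigma_t+\gamma D_t),\qquad D_t=mWb\,\tilde\phi-C(\sigma_t),$$
where $\operatorname{Proj}$ is the Frobenius projection onto density matrices. The final simulation is $S_t$, with $t$ uniform in $\{1,\dots,N\}$.

The contexts store matrices, so using one requires no further calls to a simulation. Evaluation therefore takes at most $N$ executions of the protocol. Training takes $O(mN^2)$ executions and at most $mN$ runs.

*Mean of an update.* Condition on the contexts from rounds before $t$, and let $\bar\sigma_z$ be the mean of $S_t(z)$. Let $J_z$ be the Hermitian operator defined by
$$\operatorname{Tr}[J_zX]=\sum_{j=1}^m\Pr\big[\text{accept}\ \big|\ \text{runs}<j\text{ from }\boldsymbol\rho,\ \text{run }j=(z,X),\ \text{runs}>j\text{ from }\bar{\boldsymbol\sigma}\big].$$
The sum telescopes to give
$$\mathbb E_z\operatorname{Tr}[J_z(\rho^Q_z-\bar\sigma_z)]=F(\boldsymbol\rho)-F(\bar{\boldsymbol\sigma}).$$

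For a fresh label, context $t$ and the trial state $\phi$ are independent of $(z,\sigma_t)$. By (C2) and (C3), the mean of $mWb\tilde\phi$ given $(z,\sigma_t)$ is $J_z$. Using (C1) and (2),
$$\mathbb E\operatorname{Tr}[D_t(\rho^Q_z-\sigma_t)]\ge g-3\delta-\mathbb E\check G(\bar\sigma_z)+\mathbb E\check G(\sigma_t)-\mathbb E\operatorname{Tr}[C(\sigma_t)\rho^Q_z].$$
Convexity gives $\mathbb E\check G(\sigma_t)\ge\mathbb E\check G(\bar\sigma_z)$. After averaging over the earlier contexts,
$$\mathbb E\operatorname{Tr}[C(\sigma_t)\rho^Q_z]\ge g-3\delta-\mathbb E\operatorname{Tr}[D_t(\rho^Q_z-\sigma_t)].\tag{C4}$$

*Summing the updates.* We use the standard analysis of projected gradient descent [19]. Since $\|D_t\|_2\le\Lambda$ and projection does not increase the distance to $\rho^Q_z$,
$$\|\sigma_{t+1}-\rho^Q_z\|_2^2\le\|\sigma_t-\rho^Q_z\|_2^2-2\gamma\operatorname{Tr}[D_t(\rho^Q_z-\sigma_t)]+\gamma^2\Lambda^2.$$
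The initial squared distance is at most $1$. Thus, for every realization,
$$\frac1N\sum_{t=1}^N\operatorname{Tr}[D_t(\rho^Q_z-\sigma_t)]\le\frac1{2\gamma N}+\frac{\gamma\Lambda^2}2\le\delta.$$
Averaging (C4) over $t$ proves (3).

For the quantum algorithm, omit step 2 from the stored context. At each evaluation, execute the protocol physically, using $j-1$ fresh runs of the device and preparing each remaining state with $\operatorname{poly}(d)$ gates. The proof is unchanged with $W=1$, so the factor $3^q$ disappears. $\square$

## Appendix D: Proof of Theorem 3

*Local predictions.* Apply (4) to each region with $\delta=\varepsilon/4$. The mean squared error is at most $2\varepsilon$. Replace each prediction by a leading eigenvector $\varphi_z$, whose projector is a nearest pure state in Frobenius norm. Since the true conditional state $\psi_z$ is pure, this at most doubles the distance to it.

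For $u\in\{0,1\}^{B_j}$, put $a_u=|\langle u|\psi_z\rangle|$ and $\hat a_u=|\langle u|\varphi_z\rangle|$. Then
$$e^2:=\sum_u(a_u-\hat a_u)^2\le2-2|\langle\varphi_z|\psi_z\rangle|\le\big\||\varphi_z\rangle\langle\varphi_z|-|\psi_z\rangle\langle\psi_z|\big\|_2^2.$$
Hence $\mathbb Ee^2\le\eta^2$ for each $j$, where $\eta=\sqrt{8\varepsilon}$. During an evaluation, we reuse the answer whenever a pair $(j,z)$ recurs. The predictions can then be regarded as a random table, drawn in advance and independently of the chains below.

*An ideal chain.* Write $x\sim_jy$ if $x\ne y$ and the strings agree outside $B_j$. On the support of $\pi$, consider the continuous-time chain that, for each $j$ and each $y\sim_jx$, jumps from $x$ to $y$ at rate $\sqrt{\pi(y)/\pi(x)}$. It is reversible with respect to $\pi$.

The Hamiltonian $H=\sum_jU|1\rangle\langle1|_jU^\dagger$ satisfies $H|\psi\rangle=0$ and $H\ge I-|\psi\rangle\langle\psi|$. For a real function $h$, viewed as a diagonal operator,
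$$\begin{aligned}\operatorname{Var}_\pi h&\le\langle\psi|hHh|\psi\rangle=-\tfrac12\sum_{x,y}\overline{\psi(x)}H_{xy}\psi(y)\,[h(x)-h(y)]^2\\&\le\tfrac12\sum_j\sum_{x\sim_jy}\sqrt{\pi(x)\pi(y)}\,[h(x)-h(y)]^2.\end{aligned}$$
The last expression is the Dirichlet form of the chain, so its spectral gap is at least $1$. After time $n$, the chain started at $x$ is within total variation distance $\frac12e^{-n}\pi(x)^{-1/2}$ of $\pi$. Averaged over $x\sim\pi$, this is at most $2^{-n/2}$.

*The simulated chain.* For $x=(z,u)$ and $y=(z,v)$, replace the rate $a_v/a_u$ by $\hat a_v/(\hat a_u+\eta)$. The total rate is at most $n\sqrt d/\eta$, so this chain can be run in the stated time.

Put $s_u=\hat a_u+\eta-a_u$. For $a_u>0$, the inequality $a_u\le\hat a_u+\eta+|s_u|$ gives
$$a_u^2\left|\frac{a_v}{a_u}-\frac{\hat a_v}{\hat a_u+\eta}\right|\le a_u|a_v-\hat a_v|+\hat a_v\Big(|s_u|+\frac{s_u^2}\eta\Big).$$
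By Cauchy–Schwarz, the sum over $u,v$ is at most
$$2de+3d^{3/2}\eta+2\sqrt d\,e^2/\eta,$$
whose expectation is at most $7d^{3/2}\eta$.

Start both chains at the same $x\sim\pi$, and couple each jump at the smaller of its two rates. The ideal chain is stationary. Summing over the $n$ regions and integrating up to time $n$, the chains separate with probability at most
$$7n^2d^{3/2}\eta\le20n^2d^{3/2}\sqrt\varepsilon.\tag{D1}$$
For (a), store one sample $x\sim\pi$ during training. To generate each new sample, run the simulated chain from $x$ for time $n$. The error bound follows from (D1) and the mixing bound.

*Output probabilities.* Given $x$, run the simulated chain for time $n$ and add $2\ln(\hat a_u/\hat a_v)$ at every jump $u\to v$. Clip the total to $[-n,n]$ and call it $Y$, setting $Y=0$ if a logarithm is undefined. For the ideal chain and exact amplitudes, the unclipped sum is
$$Y^*=\ln\pi(x)-\ln\pi(X_n),$$
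where $X_n$ is the endpoint.

We have $\min\{1,|\ln(\hat a/a)|\}\le2|\hat a-a|/a$. In the ideal chain, the stationary flux of a jump $u\to v$ in region $j$ is $p_za_ua_v$. The expected sum of the errors of all jumps, each capped at $1$, is therefore at most
$$n\sum_j\mathbb E\sum_{u,v}4\big(a_v|\hat a_u-a_u|+a_u|\hat a_v-a_v|\big)\le8n^2d\eta.$$
Together with (D1), this shows that $Y$ differs from the clipped $Y^*$ by at most $30n^3d^{3/2}\eta$ in mean absolute value.

Since $\Pr_\pi[-\ln\pi>s]\le2^ne^{-s}$, clipping changes $Y^*$ by at most $2(2/e)^n$ in mean absolute value, and $\|\ell\|_{L^2(\pi)}=O(n)$. Finally,
$$\mathbb E[Y^*|x]=\ell(x)-\mathbb E[\ell(X_n)|x],$$
and the spectral gap bounds the $L^2(\pi)$ norm of the last term by $O(ne^{-n})$. Averaging $\lceil1/\varepsilon\rceil$ independent paths adds a statistical error of at most $n\sqrt\varepsilon$. This proves (b). Using the quantum simulations of Theorem 2 gives the final assertion. $\square$

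For the arbitrary-depth version, start from $0^n$ and, after each gate, resample its two bits from $(\hat a_u^2)$. A gate leaves the marginal of the other bits unchanged, so exact resampling would maintain the correct distribution. Each step adds an expected error of at most $\frac12\mathbb E\sum_u|a_u^2-\hat a_u^2|\le\mathbb Ee\le\eta$.

## Appendix E: Proof of Theorem 4

With feed-forward, apply $V_z^\dagger$ and measure the first $w-s$ qubits. Accept if all outcomes are zero in all $2w$ runs. The true ensemble always passes.

If $\sigma_z$ fails with probability $\epsilon_z$, dephasing between the passing and failing subspaces gives $S(\sigma_z)\le s+1+w\epsilon_z$. An ensemble with mean entropy above $s+2$ therefore has $\mathbb E_z\epsilon_z>1/w$. It is accepted with probability at most $e^{-2}<1/5$.

A protocol without feed-forward must reject the ensemble $\sigma_z=I/d$, whose entropy is $w>s+2$. Refine its joint measurement to rank one, with outcomes described by unit vectors $|v\rangle$. Under the maximally mixed ensemble, $v$ is independent of the labels. The likelihood ratio of the true ensemble to this one is
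$$\mathcal L=\langle v|\bigotimes_{i=1}^M(d\rho^Q_{z_i})|v\rangle.$$

The Clifford group is a 2-design, so $\mathbb E_z(d\rho^Q_z)^{\otimes2}=\alpha I+\beta\,\mathrm{SWAP}$. Taking traces against $I$ and SWAP gives $\alpha,\beta\ge0$ and
$$\alpha+\beta=\frac{d(1+2^{-s})}{d+1}.$$
Hence $\mathbb E\mathcal L^2\le(1+2^{-s})^M$. The total variation distance between the two distributions of labels and outcomes is at most $\frac12(e^{M2^{-s}}-1)^{1/2}$. Certification requires it to be at least $3/5$, so $M\ge2^s\ln(61/25)>2^{s-1}$. $\square$
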